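# A Cube-Root Law for Online Scheduling of Concurrent Stochastic-Duration Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When costly experiments with random durations run concurrently, a schedule can be scored by its cumulative prior experiments (CPE): the number of results available at the start of each experiment, summed over the experiments. We ask how much CPE any online policy can gain over start times fixed in advance. Although the number of running experiments fluctuates on a square-root scale, the answer is a cube root. For $n$ experiments, the largest gain over all duration distributions and time windows is $\Theta(n^{4/3})$. For log-concave durations, a policy with $l$ labs gains $O(nl^{1/3})$, and one fixed log-concave density attains this order. Up to logarithmic factors, the same bound holds for every distribution. The upper bounds come from building an offline schedule out of the start times of the policy's slowest experiments.

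## 1 Introduction

We study when to start $n$ experiments whose durations are independent and identically distributed. Azimi, Fern and Fern [2] introduced this problem in Bayesian optimization, motivated by fuel cell experiments with unpredictable fabrication times. They proposed CPE as the objective, and gave offline schedulers and an online method called policy switching. They proved that policy switching is not much worse than its offline starting point. In their experiments its CPE was about equal to the best offline value at two horizons and higher at the third (118 against 100).

This suggests the opposite question: *how much better than offline scheduling can any online policy be?* A fixed calendar lets a laboratory book equipment and staff in advance, so it is useful to know what it costs.

Other comparisons of this kind concern different objectives. Kandasamy et al. [10] compare synchronous and asynchronous Bayesian optimization through the number of evaluations completed in a given time. Mahes et al. [11] compare dynamic and precalculated appointment schedules, and Armony et al. [1] study appointment schedules at the fluid and square-root scales. Adaptivity gaps have also been studied for knapsack [5] and makespan [13]. Two general techniques are to replay an adaptive policy on independent samples [6, 8] and to compare it with a deterministic relaxation [7]. These typically lose a constant factor or a standard deviation. We know of no earlier bound on the gap for CPE.

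If about $\lambda$ experiments run at once, losing a standard deviation means losing $\sqrt\lambda$ per experiment. We show that the true worst-case loss has exponent $1/3$. Section 4 gives the upper bounds and Section 5 gives an online policy that matches them. Section 6 bounds the labs and time that the offline schedule needs. All proofs are in the appendix.

## 2 Problem Setup

Experiments are numbered in starting order. Their durations $D_1,\dots,D_n$ are i.i.d. and positive, with survival function $K(t)=\Pr(D_1>t)$. All experiments must start in a window $[0,H]$. Unless stated otherwise, the number of labs is unrestricted.

A *policy* $\pi$ is a measurable rule that gives start times $0\le S_1\le\dots\le S_n\le H$ and uses only the past. Formally, $S_1,\dots,S_j$ do not change if we alter the durations of experiments $j,\dots,n$, or replace the duration of any experiment $i<j$ still running at $S_j$ by another value exceeding $S_j-S_i$. An *offline schedule* is a policy with constant start times.

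A policy may also use randomness independent of the durations, including the unknown objective function and the observation noise. Our upper bounds are concave in the parameter $\lambda$ defined below, so we may condition on this randomness and ignore it.

For $i<j$, let
$$I_{ij}=\mathbf 1\{D_i>S_j-S_i\},\qquad K_{ij}=K(S_j-S_i).$$
The *overlap* of $\pi$ is $W(\pi)=\mathbb E\sum_{i<j}I_{ij}$, so its expected CPE is $\binom n2-W(\pi)$. An offline schedule has overlap $\sum_{i<j}K_{ij}$. Let $W^*$ be the minimum offline overlap, which is attained because $K$ is lower semicontinuous. We define the *gain* and the *concurrency* of $\pi$ by
$$G(\pi)=W^*-W(\pi),\qquad \lambda=1+2W(\pi)/n.$$
Thus $G(\pi)$ is the advantage of $\pi$ in expected CPE over the best offline schedule. Non-overlapping stages of $b$ experiments have $\lambda=b$. Any policy that uses at most $l$ labs has $\lambda\le 2l-1$.

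## 3 Overview of General Approach

We turn one execution of $\pi$ into an offline schedule. The first ingredient is that any weighted set of times can serve as a template. This passage from weights to a discrete configuration is familiar from Motzkin and Straus [12].

**Lemma 1.** *For all $s_1,\dots,s_n\in[0,H]$ and $v_1,\dots,v_n\ge0$,*
$$\sum_{i,j}v_iv_jK(|s_i-s_j|)\ \ge\ 2W^*\Big(\frac1n\sum_i v_i\Big)^2 .$$

Equal weights correspond to replaying the policy's start times with fresh durations. This discards the policy's advantage, since it may have started experiments at moments when unusually few were running.

Instead, we keep only the experiments whose durations fall in the slowest $\delta$ fraction of the distribution, and give each weight $1/\delta$. Where unusually few experiments were running, unusually few slow ones are present on average, so the template becomes lighter there.

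To state this precisely, write $D_i=\min\{t:K(t)\le U_i\}$ with $U_1,U_2,\dots$ independent and uniform on $(0,1)$. Then $I_{ij}=\mathbf 1\{U_i<K_{ij}\}$. Let $\mathcal F_j$ record which experiments $i<j$ are running at $S_j$, together with $U_i$ for the completed ones.

**Lemma 2.** *The times $S_1,\dots,S_j$ are $\mathcal F_j$-measurable. For $i<j$ and $0<\delta\le1$, on the event $K_{ij}\ge\delta$,*
$$\mathbb E\Big[\frac{\mathbf 1\{U_i<\delta\}}{\delta}\,K_{ij}\ \Big|\ \mathcal F_j\Big]=I_{ij}.$$

These are inverse-probability weights in the sense of Horvitz and Thompson [9]. Here they convert an offline cost $K_{ij}$ into an online cost $I_{ij}$ exactly.

Two losses remain. The variance of the weights costs about $1/\delta$ per experiment. The lemma also misses pairs with $K_{ij}<\delta$, which for light tails cost about $\sqrt{\lambda\delta}$. The two balance at $\delta=\lambda^{-1/3}$.

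## 4 Offline Scheduling

### 4.1 Bounds in the Number of Experiments

We account for the missed pairs by repeatedly halving $\delta$. For $k\ge0$, let
$$\delta_k=2^{-k}\delta,\qquad w_i^k=\frac{\mathbf 1\{U_i<\delta_k\}}{\delta_k},\qquad \varepsilon_i^k=\delta_k(w_i^k-w_i^{k+1}),$$
$$R_k=\frac1{\delta_k}\,\mathbb E\sum_{i<j}K_{ij}\,\varepsilon_i^k .$$

**Lemma 3.** *For every policy and every $0<\delta\le1$,*
$$\mathbb E\sum_{i<j}w_i^0K_{ij}=W(\pi)+\sum_{k\ge0}R_k, \tag{1}$$
$$G(\pi)\le\frac n{2\delta}+\sum_{k\ge0}R_k, \tag{2}$$
$$R_k\le\tfrac23\,n^{3/2}\sqrt{\delta_k}. \tag{3}$$

Choosing $\delta$ gives a bound with no assumption on the durations.

**Theorem 1.** *For every duration distribution, window and policy, $G(\pi)\le3n^{4/3}$. If $K(H)>0$, then also $G(\pi)\le n/(2K(H))$.*

### 4.2 Bounds in the Concurrency

In a long project, $\lambda$ is much smaller than $n$. Under the log-concavity assumption of [2], the gain per experiment is bounded in terms of $\lambda$ alone.

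**Theorem 2.** *If the durations have a log-concave density, then every policy satisfies*
$$G(\pi)\le45\,n\lambda^{1/3}.$$
*In particular, a policy with $l$ labs gains at most $57\,nl^{1/3}$.*

As $\lambda$ grows, online scheduling therefore removes only an $O(\lambda^{-2/3})$ fraction of the overlap.

With heavy tails, a very small fraction of the experiments can cause most of the overlap. We then use different weights, which spread the correction for each slow experiment over many of its predecessors. The exponent is unchanged.

**Theorem 3.** *There is an absolute constant $C$ such that, for every duration distribution, window and policy with $n\ge2$,*
$$G(\pi)\le Cn\,(\lambda^{1/3}+\log n)\log^{3/2}n .$$

## 5 Online Scheduling

We now show that the cube root is attained. Consider the log-concave density
$$p_d(t)=\tfrac12+28(1-t),\qquad \tfrac34\le t\le1. \tag{4}$$
It has $K(1-x)=x/2+14x^2$ for $0\le x\le1/4$. Fix such an $x$, and let $q=K(1-x)$.

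**Early-or-Late Policy.** The policy runs $N=2r+1$ stages of $b$ experiments each. The odd stages start at times $0,\ 2-x,\ \dots,\ r(2-x)=H$. After an odd stage starts at a time $t<H$, the policy waits until $t+1-x$ and counts the number $Q$ of that stage's experiments still running. If $Q\le bq$, it starts the next stage immediately. Otherwise it starts that stage at $t+1$. All experiments finish by the horizon $h=H+1$.

Each even stage thus overlaps at most one neighboring stage, and the policy chooses which. This choice gains about $\sqrt{bx}$ per experiment. An offline schedule can respond with different stage sizes and start times. We show that it recovers only $O(bx^2)$ per experiment, so we take $x$ of order $b^{-1/3}$.

**Theorem 4.** *Use the density (4). Let $r\ge1$, $b\ge4096$, $n=(2r+1)b$ and $x=b^{-1/3}/64$. The Early-or-Late policy uses at most $2b$ labs, has $b\le\lambda\le2b$, and satisfies*
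$$G(\pi)\ge nb^{1/3}/250 .$$
*Moreover, its expected CPE exceeds by at least $nb^{1/3}/250-n\ln(1/p)$ that of every offline schedule that finishes by $h$ with probability at least $p>0$.*

Minimizing offline overlap is an energy minimization problem for a bounded pair potential, of the kind studied by Sütő [14]. Our proof uses the linear programming bound for energy [4] with Selberg's minorant of an interval (see [15]).

**Corollary 1.** *The supremum of $G(\pi)$ over all duration distributions, windows and policies for $n$ experiments is $\Theta(n^{4/3})$.*

The freedom to change stage sizes is essential to the upper bounds. Take durations uniform on $[1/2,1]$ and $H=7/4$, and require three stages of exactly $b$ experiments. The gaps of an offline schedule satisfy $g_1+g_2\le7/4$, so its overlap between stages is at least $b^2(K(g_1)+K(g_2))\ge b^2/2$. Early-or-Late with $x=1/4$ has $b\,\mathbb E\min(Q,b/2)=b^2/2-\Theta(b^{3/2})$. With prescribed stage sizes, the square-root gain does occur.

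## 6 Lab and Horizon Constraints

The formulation in [2] limits the number of labs and asks for completion by a horizon $h$ with probability $p$. Theorem 4 already applies in that setting. For the upper bounds, if durations are at most $d$, any schedule in the window $[0,h-d]$ meets the horizon. The next result covers unbounded log-concave durations and also controls the number of labs.

**Proposition 1.** *Suppose the durations have a log-concave density, and $\pi$ has concurrency $\lambda$ and starts all experiments by $h$. Let $0<p<1$ and $u=\lceil\log_2(2n/(1-p))\rceil$, and assume $n\ge546\lambda u$. Then some offline schedule has overlap at most*
$$W(\pi)+45\,n\lambda^{1/3}+O(\lambda^2u)$$
*and, with probability at least $p$, finishes by $h$ using at most $\lambda+O(\sqrt{\lambda u}+u+\lambda^2u/n)$ labs. The implied constants are absolute.*

The additional overlap is negligible once $n\gg\lambda^{5/3}u$.

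## 7 Summary and Future Work

We determined the worst-case value of online scheduling for CPE. It is $\Theta(n^{4/3})$ in general, and $\Theta(n\lambda^{1/3})$ for log-concave durations. An offline schedule recovers most of the value of observing completions by adjusting how many experiments it starts at each time. These results identify growth rates, and the constants are too large to be informative for the 20-experiment instances of [2].

Three questions remain open. We do not know whether the logarithms in Theorem 3 are necessary. Our offline schedules may use more labs than the policy they imitate, and a common binding lab limit may change the answer. Finally, our argument uses the fact that CPE is a sum over pairs, so it does not cover the diminishing-returns objectives suggested in [2].

## A Proofs

We use three facts throughout. The time $S_j$ depends only on $U_1,\dots,U_{j-1}$. For fixed $j$, $K_{ij}$ is nondecreasing in $i$. Finally, summation by parts shows that if $0\le c_a\le\dots\le c_b\le c$, then
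$$\sum_{i=a}^bc_iy_i\le c\max_{a\le r\le b+1}\sum_{i=r}^by_i. \tag{5}$$
All implied constants are absolute.

### Proof of Lemma 1

We may assume $V=\sum_iv_i>0$. Draw $n$ start times independently, choosing $s_i$ with probability $v_i/V$, and sort them. The resulting offline schedule has average overlap
$$\binom n2V^{-2}\sum_{i,j}v_iv_jK(|s_i-s_j|).$$
This is at least $W^*$, and $\binom n2\le n^2/2$. $\square$

### Proof of Lemma 2

Fix $A\subseteq\{1,\dots,j-1\}$ and the values $U_i$ for $i<j$ outside $A$. Let $\mathcal B\subseteq(0,1)^A$ be the set of values of $(U_i)_{i\in A}$ for which $A$ is exactly the set of earlier experiments running at $S_j$.

Take $z\in\mathcal B$ and consider the box $\prod_{i\in A}(0,K_{ij}(z))$. By the definition of a policy, this box contains $z$, lies in $\mathcal B$, and has $S_1,\dots,S_j$ constant on it. Any two such boxes intersect, so they have the same start times and coincide. Hence $\mathcal B$ is empty or a single box.

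It follows that $\mathcal F_j$ determines $S_1,\dots,S_j$, and that for a running experiment $i$, the variable $U_i$ is conditionally uniform on $(0,K_{ij})$.

Now suppose $K_{ij}\ge\delta$. If $i$ is running, then $\Pr(U_i<\delta\mid\mathcal F_j)=\delta/K_{ij}$, and both sides of the identity equal 1. If $i$ has completed, then $U_i\ge K_{ij}\ge\delta$, and both sides equal 0. $\square$

### Proof of Lemma 3

By Lemma 2, $w_i^kK_{ij}$ and $I_{ij}$ have equal integrals over the event $K_{ij}\ge\delta_k$. On its complement, both lie between $0$ and $\mathbf 1\{U_i<\delta_k\}$. Thus $\mathbb E[w_i^kK_{ij}]\to\mathbb EI_{ij}$ as $k\to\infty$, and telescoping gives (1).

Apply Lemma 1 with $s_i=S_i$ and $v_i=w_i^0$. We have $\mathbb E(\sum_iv_i)^2\ge n^2$ and $\mathbb Ev_i^2=1/\delta$. For $i<j$, the weight $v_j$ has mean 1 and is independent of $v_iK_{ij}$. Therefore
$$2W^*\le\frac n\delta+2\,\mathbb E\sum_{i<j}w_i^0K_{ij},$$
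which together with (1) proves (2).

The variable $\varepsilon_i^k$ equals $-1$ when $U_i<\delta_k/2$, equals $1$ when $\delta_k/2\le U_i<\delta_k$, and is zero otherwise. It is symmetric with variance $\delta_k$. Applying Lemma 2 at $\delta_k$ and $\delta_{k+1}$ gives
$$\mathbb E[\varepsilon_i^k\mid\mathcal F_j]=0\quad\text{on }\{K_{ij}\ge\delta_k\}. \tag{6}$$
Consequently, with $\kappa_{ij}^k=\min(K_{ij}/\delta_k,1)$,
$$R_k=\mathbb E\sum_j\sum_{i<j}\kappa_{ij}^k\varepsilon_i^k. \tag{7}$$
By (5), the inner sum is at most $\max_{r\le j}\sum_{i=r}^{j-1}\varepsilon_i^k$. By Lévy's inequality for independent symmetric summands, this maximum has expectation at most $\mathbb E|\sum_{i<j}\varepsilon_i^k|\le\sqrt{(j-1)\delta_k}$. Summing over $j$ gives (3). $\square$

### Proof of Theorem 1

Since $\sum_k2^{-k/2}=2+\sqrt2$, (2) and (3) give
$$G(\pi)\le\frac n{2\delta}+2.3\,n^{3/2}\sqrt\delta.$$
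Take $\delta=n^{-1/3}$ for the first bound. For the second, take $\delta=K(H)$, so that every $R_k$ vanishes by (6). $\square$

### Proof of Theorem 2

A log-concave density has a log-concave survival function [3]. Since $K(0)=1$, this implies $K(s+t)\le K(s)K(t)$. Let $m=\min\{t:K(t)\le1/2\}$. Then
$$K(t)>\tfrac12\ \text{ for }t<m,\qquad K(t+m)\le\tfrac12K(t)\ \text{ for }t\ge0. \tag{8}$$
Divide time into cells $J_a=[am,(a+1)m)$, and let $X_a$ count the starts in $J_a$. For a random sequence $Y=(Y_a)$, write $\|Y\|^2=\mathbb E\sum_aY_a^2$.

*Step 1: cell counts.* Let $X'_a$ count the starts in $J_a$ with $U_i<1/2$. Any two of these experiments overlap by (8), so $\|X'\|^2\le n+2W(\pi)=n\lambda$. Also,
$$X_a-2X'_a=\sum_i\mathbf 1\{S_i\in J_a\}\big(1-2\cdot\mathbf 1\{U_i<1/2\}\big)$$
is a sum of martingale differences, so $\|X-2X'\|^2=n$. Since $\lambda\ge1$, we get $\|X\|\le3\sqrt{n\lambda}$.

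*Step 2: fluctuations within a cell.* Fix $k$, and let
$$T_a=\max_{r\le n}\Big|\sum_{i\le r}\mathbf 1\{S_i\in J_a\}\varepsilon_i^k\Big|.$$
Doob's inequality gives $\mathbb ET_a^2\le4\delta_k\mathbb EX_a$, so $\|T\|\le2\sqrt{n\delta_k}$.

*Step 3: summing over cells.* Put $g(t)=\delta_k^{-1}K(t)\mathbf 1\{K(t)<\delta_k\}$. By (6),
$$R_k=\mathbb E\sum_{i<j}g(S_j-S_i)\,\varepsilon_i^k.$$
For integers $d\ge0$, let $g_d=\sup\{g(t):t\ge0,\ |t-dm|<m\}$. Let $d_0$ be the least integer with $K(d_0m)<\delta_k$. Then $g_d=0$ for $d\le d_0-2$, and $g_d\le1$ always. By (8), $g_{d_0+1+s}\le2^{-s}$ for $s\ge0$. Hence $\sum_dg_d\le4$.

Fix $j$ with $S_j\in J_c$, and fix $a\le c$. The indices $i<j$ with $S_i\in J_a$ and $K_{ij}<\delta_k$ are consecutive. On them, $g(S_j-S_i)$ is nondecreasing in $i$ and at most $g_{c-a}$. By (5), they contribute at most $2g_{c-a}T_a$. Cauchy–Schwarz now gives
$$R_k\le2\sum_dg_d\,\mathbb E\sum_aX_{a+d}T_a\le8\|X\|\|T\|\le48\,n\sqrt{\lambda\delta_k}.$$

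Thus (2) yields $G(\pi)\le n/(2\delta)+164\,n\sqrt{\lambda\delta}$. Taking $\delta=\lambda^{-1/3}/30$ proves the first claim. The second follows from $\lambda\le2l$. $\square$

### Proof of Theorem 3

Take $\delta=1$, so that $w_i^0=1$. Let
$$L=\lceil\log_2n\rceil,\qquad M=\lceil\lambda^{2/3}+100L^2\rceil,\qquad \ell_k=2^kM.$$
Using also the variables $U_r$ with $r>n$, define
$$Y_i^k=\frac1M\sum_{r=i+1}^{i+\ell_k}\varepsilon_r^k,\qquad Y_i=\sum_{k=0}^{L-1}Y_i^k,\qquad v_i=1-Y_i.$$
Write $A=\mathbb E\sum_{i<j}K_{ij}$ and $B=\mathbb E\sum_{i<j}v_iK_{ij}$.

*Step 1: the weights are close to 1.* The variables $\varepsilon_r^k$ are orthogonal, because for $k'>k$, $\varepsilon_r^k$ is constant on the support of $\varepsilon_r^{k'}$. Hence $Y_i$ has variance $L/M$. Grouped by $r$, it is a sum of independent centered terms bounded by $L/M$.

Let $Y^*=\max_{i\le n}|Y_i|$. For $y\ge1/2$, Bernstein's inequality gives
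$$\Pr(Y^*>y)\le2ne^{-My/(5L)}\le2n^{1-20y}.$$
Therefore
$$n^2\,\mathbb E\big[(1+Y^*)^2\,\mathbf 1\{Y^*>1/2\}\big]=O(1). \tag{9}$$
Every $v_i$ is at least $1/2$ when $Y^*\le1/2$, so $A\le2B+O(1)$.

*Step 2: $B$ is at most slightly larger than $W(\pi)$.* On the event $K_{ij}\ge\delta_k$, we have $K_{rj}\ge\delta_k$ for all $i<r<j$. By (6) for these $r$, and by independence for $r\ge j$, we have $\mathbb E[Y_i^k\mid\mathcal F_j]=0$ on this event. So $\mathbb E[K_{ij}Y_i^k]=\mathbb E[\kappa_{ij}^k\delta_kY_i^k]$. Combining this with (1) and (7),
$$B=W(\pi)+\sum_{k\ge L}R_k+\sum_{k<L}\mathbb E\sum_j\sum_{i<j}\kappa_{ij}^k\big(\varepsilon_i^k-\delta_kY_i^k\big).$$
By (3), $\sum_{k\ge L}R_k\le3n$. The terms in parentheses telescope:
$$\varepsilon_i^k-\delta_kY_i^k=Z_i^k-Z_{i+1}^k,\qquad Z_i^k=\sum_{s=0}^{\ell_k-1}\Big(1-\frac s{\ell_k}\Big)\varepsilon_{i+s}^k.$$
By (5), each innermost sum is therefore at most $2\max_{i\le n}|Z_i^k|$. Each $Z_i^k$ is a sum of independent centered terms bounded by 1, with total variance at most $M$. By Bernstein's inequality and a union bound, the maximum has expectation $O(\sqrt{ML}+L)=O(\sqrt{ML})$. Hence
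$$B\le W(\pi)+O(nL^{3/2}\sqrt M).$$

*Step 3: applying the template.* For $i<j$, write $v_iv_j=v_i-Y_j+Y_iY_j$, and condition on $U_1,\dots,U_{j-1}$. This fixes $K_{ij}$. The conditional mean of $Y_j$ is zero, and that of $Y_iY_j$ is $\operatorname{Cov}(Y_i,Y_j)\le L/M$. Also $\mathbb Ev_i^2\le2$. Thus
$$\mathbb E\sum_{i,j}v_iv_jK(|S_i-S_j|)\le2n+2B+2AL/M.$$
Lemma 1 applies whenever $Y^*\le1/2$. Otherwise its two sides differ by at most $2n^2(1+Y^*)^2$, which contributes $O(1)$ by (9). Since $\mathbb E(\sum_iv_i)^2\ge n^2$, Steps 1 and 2 give
$$W^*\le(1+2L/M)B+O(n)\le W(\pi)+O\big(n\lambda L/M+nL^{3/2}\sqrt M\big).$$
Substituting the value of $M$ completes the proof. $\square$

### Proof of Theorem 4

*Step 1: the online policy.* Only consecutive stages can overlap, so $2b$ labs suffice. An even stage that starts early has $bQ$ overlaps with its predecessor and none with its successor. One that starts late has none with its predecessor and, in expectation, $b^2q$ with its successor. With $Q\sim\operatorname{Bin}(b,q)$,
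$$W(\pi)=N\binom b2+rb\,\big(bq-\mathbb E(bq-Q)_+\big). \tag{10}$$
In particular, $b\le\lambda\le2b$.

*Step 2: a minorant of $K$.* Let
$$\phi(t)=\frac{\sin^2\pi t}{\pi^2t^2(1-t^2)},$$
extended by continuity. Direct integration gives
$$\phi(t)=\int_{-1}^1\Big(1-|\xi|+\frac{\sin2\pi|\xi|}{2\pi}\Big)e^{2\pi\mathrm i\xi t}\,d\xi.$$
With $y=1-|\xi|$, the expression in parentheses is $y-\sin(2\pi y)/(2\pi)\ge0$. So $\hat\phi\ge0$ and $\hat\phi(0)=1$.

We claim that $\phi(t)\le K(|t|)$ for all $t$. For $|t|\le3/4$, positivity of $\hat\phi$ gives $\phi(t)\le\phi(0)=1$. For $|t|\ge1$, we have $\phi(t)\le0$. For $|t|=1-y$ with $0<y\le1/4$,
$$\phi(t)\le\frac y{(1-y)^2(2-y)}\le y\Big(\frac12+14y\Big)=K(|t|).$$
The second inequality holds because $1/((1-y)^2(2-y))$ is convex, with values $1/2$ at $y=0$ and $64/63$ at $y=1/4$.

*Step 3: every offline schedule.* Let $s_1,\dots,s_n\in[0,h]$ be a schedule with overlap $W$ that finishes by $h$ with probability at least $p$. Then $\prod_j(1-K(h-s_j))\ge p$, so $\sum_jK(h-s_j)\le\ln(1/p)$. Since $\phi(t)=O(t^{-4})$, Poisson summation applies and gives
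$$\sum_{i,j}\sum_{z\in\mathbb Z}K(|s_i-s_j+zh|)\ \ge\ \frac1h\sum_{k\in\mathbb Z}\hat\phi(k/h)\Big|\sum_je^{2\pi\mathrm iks_j/h}\Big|^2\ \ge\ \frac{n^2}h.$$
On the left, the terms with $z=0$ sum to $n+2W$. Those with $|z|\ge2$ vanish. Those with $z=\pm1$ sum to at most $2n\sum_jK(h-s_j)$. Since $h=N-rx$, we have $1/h\ge1/N+rx/N^2$. Therefore
$$W\ge N\binom b2+\frac{rb^2x}2-n\ln(1/p). \tag{11}$$

*Step 4: comparison.* Subtracting (10) from (11),
$$W-W(\pi)\ge rb\,\big(\mathbb E(bq-Q)_+-14bx^2\big)-n\ln(1/p).$$
The variance of $Q$ satisfies $\sigma^2=bq(1-q)\ge bx/4=b^{2/3}/256\ge1$. Its fourth central moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Q-bq|\ge\sigma/2$, and so
$$\mathbb E(bq-Q)_+\ge\sigma/4\ge b^{1/3}/64.$$
Since $14bx^2=14b^{1/3}/4096$ and $rb\ge n/3$,
$$W-W(\pi)\ge\frac{50}{12288}\,nb^{1/3}-n\ln(1/p)\ge\frac{nb^{1/3}}{250}-n\ln(1/p).$$
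Every schedule in $[0,H]$ has $p=1$, which gives the bound on $G(\pi)$. $\square$

### Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, use Theorem 4 with $r=1$ and $b=\lfloor n/3\rfloor$, and start the at most two remaining experiments at time $H$. They increase $W(\pi)$ by at most $2n$ and do not decrease $W^*$. $\square$

### Proof of Proposition 1

Consider an optimal offline schedule for any window, with concurrency $\lambda^*$. Call $\sum_{j\ne i}K(|s_i-s_j|)$ the *load* of experiment $i$. The average load is $\lambda^*-1$. Moving $i$ to the start time of a least-loaded experiment gives it load at most $\lambda^*$. By optimality, every load is at most $\lambda^*$.

Apply this to the window $[0,h]$. Theorem 2 gives $\lambda^*\le\lambda+90\lambda^{1/3}\le91\lambda$. By (8), a half-open interval of length $m$ contains at most $2\lambda^*+1\le3\lambda^*$ starts. So at most $3\lambda^*u\le n/2$ experiments start after $h-um$.

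Match these experiments to distinct experiments that start by $h-um$, and move each to its partner's start time. Each moved experiment then has load at most $2\lambda^*+1$. The overlap increases by at most $9(\lambda^*)^2u=O(\lambda^2u)$.

An optimal schedule for $[0,h-um]$ therefore satisfies the stated overlap bound. Its concurrency is
$$\lambda'\le\lambda+90\lambda^{1/3}+O(\lambda^2u/n)=O(\lambda).$$
By (8), it misses the horizon with probability at most $nK(um)\le n2^{-u}\le(1-p)/2$.

At the start of any experiment, the number of other running experiments is a sum of independent Bernoulli variables. Its mean is at most that experiment's load, and hence at most $\lambda'$. By Bernstein's inequality and a union bound, all these numbers are at most $\lambda'+O(\sqrt{\lambda'u}+u)$, except with probability $n2^{-u}\le(1-p)/2$. This proves the bound on the number of labs. $\square$
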